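# When Is Reactive Transport of Hybrid Type? A Dichotomy for the Kolmogorov Widths of Solution Slices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive reduced bases such as the Deep Orthogonal Decomposition presuppose that the solution set is easy to compress once time and the transport parameters are frozen. We study when this holds uniformly over flows, geometries, catalyst distributions and times. The setting is that of advection–diffusion–reaction systems with analytic kinetics, a compact convex invariant set of states, and the same transport for all species. We define a number $\Lambda$ that depends on the kinetics alone.

If $\Lambda<0$, the Kolmogorov $N$-widths with respect to $q$ kinetic parameters are at most $C\exp(-cN^{1/q})$, independently of the Péclet and Damköhler numbers. If $\Lambda>0$, the overall reaction rate is one of the parameters, and two nondegeneracy conditions hold, the worst-case width is at least $cN^{-1/2}$. At Damköhler number $D$ this barrier persists up to $N=e^{(\Lambda-o(1))D}$, and this exponent is optimal for $q=1$. The case $\Lambda=0$ is removed by an arbitrarily small perturbation.

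For a single consumed species we compute $\Lambda$ and obtain a necessary and sufficient criterion. For the Langmuir–Hinshelwood rate $u/(1+\vartheta u)^2$, uniform fast decay holds exactly when $\vartheta<8$. For $\vartheta>8$, two rate constants suffice to destroy all uniform decay.

## 1 Introduction

The design of a catalytic reactor requires many solutions of a reactive transport problem, for varying geometries, flows and rate constants. Linear reduced order models are of limited use here, since a single transported discontinuity keeps the Kolmogorov $N$-width $d_N$ above $cN^{-1/2}$ [3]. The survey [4] describes this barrier and the nonlinear methods developed against it.

One such method is the Deep Orthogonal Decomposition (DOD) of Franco, Manzoni, Zunino and Hesthaven [2]. It splits the parameters into a difficult group $\mu$ and an easy group $\nu$, and learns a basis that depends on $\mu$. Kotowski and Ohlberger [1] extended it to semilinear evolution equations and tested it on a catalytic filter, with the reaction rates as $\nu$. They call a problem *hybrid-type* if the full solution manifold has slowly decaying widths while its slices $\mathcal S_{\mu,t}=\{u^{\mu,\nu}(t):\nu\in\Theta'\}$ satisfy

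$$\sup_{\mu,t}d_N(\mathcal S_{\mu,t})\le C'N^{-\beta}\qquad\text{for some }\beta>1.\tag{1.1}$$

In both papers fast decay on the slices is an assumption. It is the reason to adapt the basis at all, so one would like to know which equations have it.

Engwer, Ohlberger and Renelt [5] proved exponential decay for stationary linear advection–reaction problems with a fixed velocity field. For nonlinear problems, upper bounds usually come from holomorphic dependence on the parameters; see Cohen and DeVore [6], the nearly optimal estimates of Li and Zhang [7], and the regularity results of Chernov and Lê [8] for semilinear elliptic equations. This approach needs a radius of holomorphy. For a nonlinear evolution problem, Gronwall's lemma gives a radius that is exponentially small in the Damköhler number, the total strength of the reaction over the time horizon. The results above do not say whether this loss is real.

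We show that the answer depends on the sign of one number, the *mixing exponent* $\Lambda$ of the kinetics. Throughout, the kinetics is analytic, it preserves a compact convex set, and all species share one transport operator.

- If $\Lambda<0$, there is no loss. Snapshots at a fixed set of $N$ parameter values approximate every slice of every reactor with error $C\exp(-cN^{1/q})$ (Theorem 3).
- If $\Lambda>0$ and Assumption 2 holds, the barrier $N^{-1/2}$ reappears inside single slices, up to $N=e^{(\Lambda-o(1))D}$ (Theorem 4). For $q=1$ the number of modes needed at accuracy $e^{-aD}$, $a\ge\Lambda/2$, grows at exactly the exponential rate $\Lambda$ (Corollary 9).
- For one species consumed at rate $f$, with $f(0)=0<f'(0)$ and $f>0$ on $(0,1]$, the bound (1.1) holds uniformly over all reactors if and only if $f(u)/(1-u)$ has positive derivative on $[0,1)$ (Theorem 11).

The lower bounds concern the worst case, and the reactor that attains them depends on $N$. Theorem 4 uses no comparison principle and no travelling wave, so it applies to reaction networks with any number of species.

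Several ingredients are borrowed. The invariance of convex sets under reaction and diffusion goes back to Weinberger [9] and to Chueh, Conley and Smoller [10]. The definition of $\Lambda$ is modelled on the joint spectral radius [11] and on differential Lyapunov functions [12]. Generating states by alternating reaction and mixing is the idea of attainable region theory [13], which we apply to functions of $\nu$. Monotonicity of $f(u)/(1-u)$ is a classical uniqueness criterion for steady states of reactors [14, 15]. To our knowledge, the dichotomy for widths, its converse direction in particular, and the exact growth rate are new.

Section 2 fixes the setting, and Section 3 introduces the mixing exponent and cascades of tanks. Section 4 proves the general results. Section 5 treats the catalytic filter with nonlinear kinetics. Two auxiliary proofs are in the appendix.

## 2 Mathematical Formulation

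The model problem for $m$ concentrations is

$$\partial_tu+b^\mu\cdot\nabla u-\nabla\cdot(\kappa^\mu\nabla u)=\sum_{j=1}^J\chi_j^\mu(t,x)F_j(u,\nu),\tag{2.1}$$

where $\chi_j^\mu\ge0$ is the density of catalyst $j$ and $F_j$ is the kinetics on that catalyst.

**Assumption 1.** The set $K\subset\mathbb R^m$ is compact and convex, $\Theta'\subset\mathbb R^q$ is a compact box, and both have nonempty interior. The maps $F_j$ are real analytic near $K\times\Theta'$ and not all zero. For each $j$ and $\nu\in\Theta'$, the set $K$ is forward invariant under $\dot z=F_j(z,\nu)$.

Assumption 1 is in force throughout. Let $E\subset\mathbb R^m$ be the span of all values of the $F_j$ on $K\times\Theta'$, and let $B$ be its closed Euclidean unit ball. We write $F_j'$ for the Jacobian in $z$. All derivatives of $F_j$ take values in $E$. We fix an interior point $z_*$ of $K$.

The only property of the transport that we use is that it averages. We therefore replace $\mu$ by the following object.

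**Definition 1 (Reactor).** A *reactor* consists of the following data, none of which depends on $\nu$:

1. a probability space $(X,\pi)$ and a final time $T$;
2. jointly measurable Markov kernels $P_{t,s}$ on $X$, $0\le s\le t\le T$, with $P_{t,t}=I$ and $P_{t,r}P_{r,s}=P_{t,s}$;
3. bounded measurable functions $\chi_j\ge0$ on $[0,T]\times X$, and a measurable map $u_0:X\to K$.

It has *Damköhler number at most $D$* if $\sum_j\chi_j(t,x)\le\bar\chi(t)$ for a bounded measurable *envelope* $\bar\chi$ with $\int_0^T\bar\chi\le D$.

For bounded measurable $y$ and $r$ we write $\partial_ty=\mathcal Ly+r$ as an abbreviation for

$$y(t)=P_{t,0}y(0)+\int_0^tP_{t,s}r(s)\,ds.$$

In that case $s\mapsto P_{t,s}y(s)(x)$ is Lipschitz with derivative $P_{t,s}r(s)(x)$. Hence, for a Lipschitz scalar function $a(t)$,

$$\partial_t(ay)=\mathcal L(ay)+ar+\dot ay.\tag{2.2}$$

The *solution* $u(t,x;\nu)$ of a reactor is defined by

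$$\partial_tu=\mathcal Lu+\sum_j\chi_jF_j(u,\nu),\qquad u(0)=u_0.\tag{2.3}$$

This covers (2.1) whenever its transport part is represented by a Markov process or, for $\kappa^\mu=0$, by backward characteristics. Inflow values are included by stopping the process at the inflow boundary and setting $\chi_j=0$ there. It also covers every discretized transport operator of the form $\sum_kQ_{ik}(u_k-u_i)$ with $Q_{ik}\ge0$, such as upwind finite volumes for a divergence-free flow on any mesh. A *heat reactor* is one with $X=\mathbb R/\mathbb Z$, Lebesgue measure, and $\mathcal L=\partial_x^2$.

We say that a field $V(t,x,z)$ *points into* a compact convex set $\mathcal C$ if

$$\operatorname{dist}(z+hV(t,x,z),\mathcal C)=O(h^2)\quad\text{as }h\downarrow0,$$

uniformly in $t$, $x$ and $z\in\mathcal C$. Smooth autonomous fields that leave $\mathcal C$ invariant have this property. So do fields $p(t,x,z)-z$ with $p\in\mathcal C$. By convexity, the property passes to finite sums with bounded nonnegative coefficients.

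**Lemma 1 (Invariant sets).** *Let $\partial_ty=\mathcal Ly+V(t,x,y)$, where $y(0)$ takes values in $\mathcal C$ and $V$ points into $\mathcal C$. Suppose $V$ is uniformly Lipschitz in its last argument on a set containing $\mathcal C$ and the range of $y$. Then $y$ takes values in $\mathcal C$.*

The proof is in the appendix. Composing $F_j$ with the projection onto $K$, Picard iteration and Lemma 1 show that (2.3) has a unique $K$-valued solution.

**Definition 2 (Worst-case slice width).** For $\mathcal S\subset L^2(\pi;\mathbb R^m)$ let $d_N(\mathcal S)=\inf_{\dim V\le N}\sup_{v\in\mathcal S}\operatorname{dist}(v,V)$. For $0\le D\le\infty$ set

$$W_N(D)=\sup d_N\big(\{u(T,\cdot\,;\nu):\nu\in\Theta'\}\big),$$

where the supremum runs over all reactors with Damköhler number at most $D$.

Stopping a reactor early gives another reactor, so $W_N(D)$ bounds the slices at all times. The uniform version of (1.1) is the statement $W_N(\infty)\le C'N^{-\beta}$.

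Our analysis is based on the damped tangent systems

$$\dot z=F_j(z,\nu),\qquad\dot w=\big(F_j'(z,\nu)-\sigma\big)w,\qquad(z,w)\in K\times E,\tag{2.4}$$

for $j=1,\dots,J$. The next assumption is needed only for lower bounds.

**Assumption 2.**

1. The first parameter is the logarithm of the overall rate: $F_j(z,\nu)=e^{\nu_1}\tilde F_j(z,\nu_2,\dots,\nu_q)$.
2. For each fixed $\nu$, the vectors $F_j(z,\nu)$ with $z\in K$ and $1\le j\le J$ span $E$.
3. For each $\nu$ there are a positive concave Lipschitz function $\Psi$ on $K$ and a compact set $K_0\subset\operatorname{int}K$ with the following property. Along (2.4) with $\sigma=0$, the ratio $|w|/\Psi(z)$ does not increase while $z\notin K_0$.

**Remark 1.** Conditions 2 and 3 hold if the kinetics is *strictly inward*, meaning that for some $h_0>0$ all points $z+h_0F_j(z,\nu)$, $z\in K$, lie in $\operatorname{int}K$.

Indeed, a nonzero linear functional vanishing on $F_j(K,\nu)$ would then attain its maximum over $K$ at an interior point. This gives condition 2, with $E=\mathbb R^m$. Next, $\psi=\operatorname{dist}(\cdot,\partial K)$ is concave on $K$, and $\psi(z+h_0F_j)\ge\psi_0>0$. Hence $\dot\psi\ge(\psi_0-\psi)/h_0$ almost everywhere along trajectories. Take $\Psi=\theta+\psi$ and $K_0=\{\psi\ge\theta\}$. For small $\theta$ we get $\dot\Psi/\Psi\ge\max\|F_j'\|$ outside $K_0$, which gives condition 3.

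## 3 The Mixing Exponent and Cascades of Tanks

### 3.1 The mixing exponent

**Definition 3 (Mixing exponent).** A number $\sigma\in\mathbb R$ is *admissible* if there is $R<\infty$ such that, for each $\nu\in\Theta'$, some compact convex set $\mathcal T_\nu$ with

$$K\times B\subset\mathcal T_\nu\subset K\times RB$$

is forward invariant under all $J$ systems (2.4). The *mixing exponent* $\Lambda$ is the infimum of the admissible numbers.

No transport operator enters this definition. Convexity in the pair $(z,w)$ accounts for all possible mixing.

The choice $\mathcal T_\nu=K\times B$ shows that $\Lambda\le\max w\cdot F_j'(z,\nu)w$, the maximum being over $j$, $z$, $\nu$ and unit vectors $w\in E$. As an example, take the reversible reaction $\mathrm A+\mathrm B\rightleftharpoons\mathrm C$ with rate $k_+z_1z_2-k_-z_3$, $k_\pm>0$, on

$$K=\{z\ge0:\ z_1+z_3\le1,\ z_2+z_3\le1\}.$$

Here $E$ is spanned by $(-1,-1,1)$, and $F'$ acts on it as $-k_+(z_1+z_2)-k_-$. Hence $\Lambda<0$.

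### 3.2 Cascades

A *cascade* with $M$ tanks is a finite composition of maps $K^M\to K^M$ of two kinds:

- a *mixing step* $z_i\mapsto\sum_kQ_{ik}z_k$, where $Q$ is a row-stochastic matrix;
- a *reaction step* of length $\tau$, in which each tank either rests or follows one of the fields $F_j(\cdot,\nu)$ for time $\tau$.

The *duration* is the sum of the lengths. For a *feed* $g\in K^M$, the *output* $\Phi_\nu(g)$ is the final content of the first tank.

Let $\mathcal A_D$ be the closure, under locally uniform convergence, of the set of functions $\nu\mapsto\Phi_\nu(g)$ given by cascades of duration $D$. Let $\mathcal A_\infty$ be the closure of $\bigcup_D\mathcal A_D$. Under Assumption 2(1) we let $\nu_1$ range over all of $\mathbb R$.

A cascade can be prolonged by resting. Cascades of equal duration can run side by side after their reaction steps are subdivided. This gives the first two of the following rules, and rescaling the lengths gives the third.

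- **(A1)** $\mathcal A_D$ is convex, contains the constants in $K$, and increases with $D$.
- **(A2)** Feeding elements of $\mathcal A_D$ into a cascade of duration $D'$ gives an element of $\mathcal A_{D+D'}$.
- **(A3)** Under Assumption 2(1), if $v\in\mathcal A_D$ then $v(\cdot-s\mathbf e_1)\in\mathcal A_{e^{-s}D}$.

One-dimensional diffusion can imitate any cascade without raising the Damköhler number. We use this fact in the following form, proved in the appendix.

**Lemma 2 (Realization).** *Let $D\le\infty$, $v_1,\dots,v_{n_1}\in\mathcal A_D$, $\nu^1,\dots,\nu^{n_2}\in\Theta'$, and let $\omega\in\mathbb R^m$ be a unit vector. Then the matrix $(\omega\cdot v_i(\nu^l))_{i,l}$ has Frobenius distance at most $\sqrt{n_1n_2}\,W_N(D)$ from the matrices of rank at most $N$. This remains true if only heat reactors are allowed in the definition of $W_N(D)$.*

## 4 Width and complexity analysis

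### 4.1 Exponential decay

**Theorem 3.** *Let $\sigma\ge0$ and $\sigma>\Lambda$. There are $C,c>0$ with the following property. For every $D<\infty$ and $k\in\mathbb N$ there are at most $C(ke^{\sigma D})^q$ nodes $\nu^i\in\Theta'$ and functions $\ell_i:\Theta'\to\mathbb R$ such that every reactor with Damköhler number at most $D$ satisfies*

$$\sup_{t,x,\nu}\Big|u(t,x;\nu)-\sum_i\ell_i(\nu)\,u(t,x;\nu^i)\Big|\le Ck^q2^{-k}.$$

*Consequently,*

$$W_N(D)\le C\exp\big(-c\,e^{-\sigma D}N^{1/q}\big).$$

*If $\Lambda<0$, one may take $\sigma=0$. The nodes are then independent of $D$, and $W_N(\infty)\le C\exp(-cN^{1/q})$.*

*Proof.* Choose an admissible $\sigma'<\sigma$, with its constant $R$, and put $\epsilon=\sigma-\sigma'$. Fix a reactor and $\nu\in\Theta'$, and let $u$ be the corresponding solution. Set

$$D(t)=\int_0^t\bar\chi,\qquad\|w\|_\sigma=\sup_{t,x}e^{-\sigma D(t)}|w(t,x)|.$$

*Step 1: the linearized equation.* For bounded measurable $E$-valued $\xi=(\xi_j)_j$, let $w=\mathcal G\xi$ be the $E$-valued solution of

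$$\partial_tw=\mathcal Lw+\sum_j\chi_j\big(F_j'(u,\nu)w+\xi_j\big),\qquad w(0)=0.$$

We claim that

$$\|\mathcal G\xi\|_\sigma\le\frac R\epsilon\max_j\|\xi_j\|_\sigma.\tag{4.1}$$

By scaling, assume $\|\xi_j\|_\sigma\le\epsilon$ for all $j$. Let a tilde denote multiplication by $e^{-\sigma D(t)}$. By (2.2), the pair $(u,\tilde w)$ has the source term

$$\sum_j\chi_j\big(F_j,\,(F_j'-\sigma')\tilde w\big)+\epsilon\sum_j\chi_j\big(0,\,\tilde\xi_j/\epsilon-\tilde w\big)+\sigma\Big(\bar\chi-\sum_j\chi_j\Big)(0,-\tilde w).$$

The fields in the first sum leave $\mathcal T_\nu$ invariant. The others point towards elements of $K\times B\subset\mathcal T_\nu$. All coefficients are nonnegative. Lemma 1 gives $(u,\tilde w)\in\mathcal T_\nu$, so $|\tilde w|\le R$, which proves (4.1). For complex $\xi$ the same bound holds with the constant $\Gamma=2R/\epsilon$.

*Step 2: holomorphic extension.* For small complex $w$ and $\zeta$ put

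$$\xi_j(w,\zeta)=F_j(u+w,\nu+\zeta)-F_j(u,\nu)-F_j'(u,\nu)w.$$

This lies in the complexification of $E$. There is $L$ such that, for all small $\rho$ and $|w|,|w'|,|\zeta|\le\rho$,

$$|\xi_j(w,\zeta)|\le L(|\zeta|+\rho|w|),\qquad|\xi_j(w,\zeta)-\xi_j(w',\zeta)|\le L\rho|w-w'|.$$

Choose $\rho$ with $\Gamma L\rho\le\frac12$, and then $0<r\le\rho$ with $\Gamma Lr\le\rho/2$. On the ball $\|w\|_\sigma\le\rho e^{-\sigma D}$ we have $|w|\le\rho$ pointwise. For $|\zeta|<\delta:=re^{-\sigma D}$, the map $w\mapsto\mathcal G\xi(w,\zeta)$ is therefore a contraction of this ball into itself.

Its fixed point is holomorphic in $\zeta$, being a uniform limit of holomorphic iterates. For real $\zeta$ with $\nu+\zeta\in\Theta'$, uniqueness gives $u+w=u(\cdot\,;\nu+\zeta)$. Thus $u(t,x;\cdot)$ extends holomorphically to the ball of radius $\delta$ around each point of $\Theta'$. The extension is bounded by $\rho+\max_K|z|$.

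*Step 3: interpolation.* Divide $\Theta'$ into $O(\delta^{-q})$ boxes of diameter at most $\delta$. On each box, Cauchy's estimate along complex lines shows that the Taylor polynomial of degree $k-1$ at the centre has error $O(2^{-k})$. Tensor Chebyshev interpolation with $k^q$ nodes reproduces this polynomial and has Lebesgue constant at most $k^q$. This proves the first bound. The second follows by taking the largest $k$ for which at most $N$ nodes are used; if there is none, it follows from the boundedness of $K$. ∎

For $\Lambda<0$, orthonormalizing these snapshots gives an adaptive basis with $O(\log^q(1/\varepsilon))$ columns and accuracy $\varepsilon$, for all $\mu$ and $t$.

### 4.2 The barrier inside a slice

**Theorem 4.** *Let Assumption 2 hold and let $\Lambda>0$. There is $c>0$ such that, for every $\eta>0$ and all sufficiently large $D$,*

$$W_N(D)\ge cN^{-1/2}\qquad\text{for }1\le N\le e^{(\Lambda-\eta)D}.$$

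*In particular, $W_N(\infty)\ge cN^{-1/2}$ for all $N\ge1$. Both bounds hold already for heat reactors.*

The proof first finds cascades that amplify infinitesimal changes of the feed. It then turns the amplification into a jump of fixed size, and finally localizes that jump in the parameter.

Define the *gain*

$$G_\nu(D)=\sup|\Phi_\nu'(g)w|,$$

where the supremum runs over all cascades of duration $D$, all feeds $g\in K^M$ and all $w\in B^M$. The *interior gain* $G_\nu^\circ(D)$ is defined in the same way, with the restriction that $w_i=0$ unless $g_i=z_*$. Both are nondecreasing in $D$, and

$$1\le G_\nu^\circ(D)\le G_\nu(D)\le e^{D\max\|F_j'\|}.$$

The linearized contents of all tanks remain in $E$, and any tank can be made the output. Cutting a cascade in two therefore gives $G_\nu(D+D')\le G_\nu(D)G_\nu(D')$. By Fekete's lemma,

$$\gamma(\nu):=\lim_{D\to\infty}D^{-1}\log G_\nu(D)=\inf_{D>0}D^{-1}\log G_\nu(D)\ge0.$$

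**Lemma 5.** *The function $\gamma$ attains its maximum on $\Theta'$, and this maximum is at least $\Lambda$.*

*Proof.* Mixing steps do not increase $\max_i|z_i-z_i'|$. By Gronwall's lemma, the contents and their linearizations are therefore Lipschitz in $\nu$, with a constant depending only on the duration. So $G_\nu(D)$ is continuous in $\nu$. Hence $\gamma$ is upper semicontinuous and attains its maximum.

Let $\sigma>\sigma'>\max\gamma$. Each point of $\Theta'$ has a neighbourhood and a duration $D_0>0$ such that $G_\nu(D_0)\le e^{\sigma'D_0}$ on that neighbourhood. Compactness and submultiplicativity give $G_\nu(D)\le Ce^{\sigma'D}$ for all $\nu$ and $D$.

Consider the points generated from $K\times B$ by finitely many convex combinations and flows of (2.4). Their closure $\mathcal T_\nu$ is convex and invariant. Each generated point has the form $(\Phi_\nu(g),\Phi_\nu'(g)w)$, with numbers $\tau_i\ge0$ such that

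- tank $i$ takes no part in any step until the remaining duration is $\tau_i$;
- $|w_i|\le e^{-\sigma\tau_i}$.

This follows by induction. A flow of length $\tau$ appends a reaction step, adds $\tau$ to every $\tau_i$ and multiplies $w$ by $e^{-\sigma\tau}$. For a convex combination, prepend a rest to the shorter cascade, run both side by side and mix their outputs.

The tanks with $k\le\tau_i<k+1$ together contribute at most $e^{-\sigma k}G_\nu(k+1)$ to $\Phi_\nu'(g)w$. The sum over $k$ is bounded uniformly in $\nu$. Hence $\sigma$ is admissible, and $\Lambda\le\max\gamma$. ∎

For the next two statements, assume the hypotheses of Theorem 4. Fix a maximizer $\nu^*$, write $\gamma=\gamma(\nu^*)\ge\Lambda>0$, and drop $\nu^*$ from the notation.

**Lemma 6.** *There is $C$ such that $G(D)\le C\big(1+\int_0^DG^\circ(t)\,dt\big)$ for all $D$. In particular, $G^\circ(D)=e^{\gamma D+o(D)}$.*

*Proof.* Let $z_i(t)$ and $w_i(t)$ be the contents and linearized contents of a cascade, with $w_i(0)\in B$. Take $\Psi$ and $K_0$ from Assumption 2(3). Along (2.4) with $\sigma=0$, the logarithmic derivative of $|w|/\Psi(z)$ is bounded above by a constant $b\ge0$.

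Define $\hat w$ by the same initial values and mixing steps as $w$, but in reacting tanks let

$$\dot{\hat w}_i=F_j'(z_i)\hat w_i-b\,1_{K_0}(z_i)\hat w_i.$$

Then $|\hat w_i|/\Psi(z_i)$ does not increase during reaction steps. By concavity of $\Psi$, the inequalities $|\hat w_i|\le\Psi(z_i)/\min\Psi$ also survive mixing steps. Thus $|\hat w_i|\le C$ throughout.

The difference $w-\hat w$ solves the linearized cascade with zero initial values and a bounded $E$-valued forcing. The forcing acts only on tanks whose content lies in $K_0$. For some $\theta>0$ we have $K_0\subset\theta z_*+(1-\theta)K$. Each such content can therefore be produced by mixing a separate feed $z_*$, with weight $\theta$, with a feed from $K$.

It follows that the forcing at time $t$ has an effect of size at most $C\theta^{-1}G^\circ(D-t)$ on the output. Duhamel's formula gives the inequality. The last claim follows from $G^\circ(D)\le G(D)\le C(1+D)G^\circ(D)$. ∎

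Given a cascade, a feed and a set $I$ of tanks, let $\Xi_\nu(z)$ be the output obtained when the feed of every tank in $I$ is replaced by $z$.

**Proposition 7 (Switch).** *There is $a>0$ such that, for all large $D$, there are a map $\Xi$ of this form with duration at most $D$, a unit vector $\omega\in E$, and a number $0<h\le e^{-\gamma D+o(D)}$ with*

$$|\Xi_{\nu^*}(z_*+h\omega)-\Xi_{\nu^*}(z_*)|\ge a.$$

*Proof.* Put $\sigma=3\gamma/4$. Choose $D'\in[0,D]$ such that

$$G^\circ(D')e^{-\sigma D'}\ge\tfrac12\sup_{t\le D}G^\circ(t)e^{-\sigma t},$$

and set $A=G^\circ(D')$. By Lemma 6, the left side is at most $e^{(\gamma-\sigma)D'+o(D)}$ and the right side is at least $e^{(\gamma-\sigma)D-o(D)}$. Hence $D'=D-o(D)$ and $A=e^{\gamma D+o(D)}$.

For $t\le D'$ we have $1\le G^\circ(t)\le2Ae^{-\sigma(D'-t)}$. Lemma 6 then gives

$$G(t)\le C_1Ae^{-\sigma(D'-t)},\qquad0\le t\le D',\tag{4.2}$$

with $C_1$ independent of $D$.

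Choose a cascade of duration $D'$, a feed and $w_i\in B$ with $|\sum_iM_iw_i|\ge A/2$. Here the sum runs over tanks with feed $z_*$, and $M_i:E\to E$ is the partial derivative of the output. In an orthonormal basis of $E$, some matrix position $(k,l)$ satisfies $\sum_i|(M_i)_{kl}|\ge A/(2m^2)$. Split the tanks by the sign of this entry, let $I$ be the class with the larger sum, and let $\omega$ be the $l$-th basis vector. Then $p(\epsilon)=\Xi_{\nu^*}(z_*+\epsilon\omega)$ satisfies

$$|p'(0)|\ge A/(4m^2).$$

Whenever $z_*+\epsilon\omega\in K$, the first $\epsilon$-derivatives of the contents at time $t$ are bounded by $G(t)$. The second derivatives solve the linearized cascade with zero initial values and the $E$-valued forcing $F_j''(z_i)[\partial_\epsilon z_i,\partial_\epsilon z_i]$. By Duhamel's formula and (4.2),

$$|p''(\epsilon)|\le C\int_0^{D'}G(D'-t)G(t)^2\,dt\le CC_1^2A^2\int_0^\infty G(\tau)e^{-2\sigma\tau}\,d\tau=:C_2A^2.$$

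The integral is finite because $2\sigma>\gamma$. Take $h=1/(4m^2C_2A)$. For large $D$ we have $z_*+h\omega\in K$, and Taylor's formula gives $|p(h)-p(0)|\ge1/(32m^4C_2)=:a$. ∎

The next lemma converts a localized difference of two outputs into a lower bound for widths.

**Lemma 8.** *Let Assumption 2(1) hold. Let $\nu^*\in\Theta'$ be arbitrary, let $C_0>0$, and let $\ell>0$ be at most half the length of the first side of $\Theta'$. There is $c_0=c_0(C_0,\ell)>0$ with the following property. Suppose that $v^\pm\in\mathcal A_D$, $D\le\infty$, and that $\varphi(s)=(v^+-v^-)(\nu^*+s\mathbf e_1)$ satisfies*

$$|\varphi(0)|\ge a,\qquad|\varphi(s)|\le C_0\,a\,(h/|s|)^{2/3}\quad(0<|s|\le\ell)$$

*for some $a,h>0$. Then $W_N(e^\ell D)\ge a/(8\sqrt N)$ for $1\le N\le c_0/h$.*

*Proof.* Let $s_i=\pm i\ell/(2N)$ for $1\le i\le2N$, with one common sign chosen so that $\nu^*+s_i\mathbf e_1\in\Theta'$. By (A3), the $4N$ functions $v^\pm(\cdot-s_i\mathbf e_1)$ lie in $\mathcal A_{e^\ell D}$.

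Apply Lemma 2 to these functions, the $2N$ points $\nu^*+s_l\mathbf e_1$ and $\omega=\varphi(0)/|\varphi(0)|$. Subtracting rows in pairs increases Frobenius norms by a factor of at most $\sqrt2$. So the matrix

$$Z=\big(\omega\cdot\varphi(s_l-s_i)\big)_{i,l=1}^{2N}$$

is within $4N\,W_N(e^\ell D)$ of a matrix of rank at most $N$.

The diagonal part of $Z$ is $|\varphi(0)|$ times the identity. It has distance at least $a\sqrt N$ from such matrices. The off-diagonal part has squared Frobenius norm at most

$$4NC_0^2a^2(2Nh/\ell)^{4/3}\sum_{k\ge1}k^{-4/3},$$

which is at most $a^2N/4$ if $Nh\le c_0$ and $c_0$ is small. Hence $4N\,W_N(e^\ell D)\ge a\sqrt N/2$. ∎

*Proof of Theorem 4.* We know nothing about the switch at parameters other than $\nu^*$. We therefore average it over a family of feeds that collapses to a point at $\nu^*$ and spreads out elsewhere. Write $s$ for the parameter $\nu^*+s\mathbf e_1$.

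Let $d=\dim E$. By Assumption 2(2) there is a basis of $E$ of the form $F_{j_k}(g_k,\nu^*)$, $1\le k\le d$. Let $y_k(s)$ be the result of following $F_{j_k}$ at parameter $s$, starting from $g_k$, for a fixed time $\tau\le1$. Then $y_k\in\mathcal A_1$ and $y_k'(0)=\tau F_{j_k}(y_k(0),\nu^*)$. These derivatives are independent if $\tau$ is small. Hence, for some $s_0>0$, the linear map

$$Y(s):\mathbb R^d\to E,\qquad Y(s)\alpha=\sum_k\alpha_k\big(y_k(s)-y_k(0)\big)$$

is invertible for $0<|s|\le s_0$, with $\|Y(s)^{-1}\|\le C/|s|$.

Fix a small $\theta>0$. For $z$ near $z_*$ and $\alpha\in[0,\theta]^d$, the function $s\mapsto z+Y(s)\alpha$ is a convex combination of the $y_k$ and the constant

$$\frac{z-\sum_k\alpha_ky_k(0)}{1-\sum_k\alpha_k}\in K.$$

Take $\Xi$, $\omega$ and $h$ from Proposition 7. By (A1), (A2) and closedness,

$$v_z(s)=\theta^{-d}\int_{[0,\theta]^d}\Xi_s\big(z+Y(s)\alpha\big)\,d\alpha$$

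is the restriction of an element of $\mathcal A_{D+1}$.

Put $\varphi=v_{z_*+h\omega}-v_{z_*}$. Since $Y(0)=0$, we have $|\varphi(0)|\ge a$. For $0<|s|\le s_0$, the two terms of $\varphi(s)$ are averages of the same $K$-valued function $\alpha\mapsto\Xi_s(z_*+Y(s)\alpha)$. They are taken over two cubes that differ by the translation $hY(s)^{-1}\omega$. Estimating the volume of the symmetric difference gives

$$|\varphi(s)|\le C\min\{1,h/|s|\}\le C(h/|s|)^{2/3},$$

with $C$ independent of $D$.

For every small $\ell>0$, Lemma 8 now yields

$$W_N\big(e^\ell(D+1)\big)\ge\frac a{8\sqrt N}\qquad\text{for }N\le c_0\,e^{\gamma D-o(D)}.$$

Choose $\ell$ with $\gamma e^{-\ell}>\Lambda-\eta$ and replace $D$ by $e^{-\ell}D-1$. This proves the theorem with $c=a/8$. Reactors entered only through Lemma 2, so heat reactors suffice. ∎

**Remark 2.** If $t$ is read as an axial coordinate, a heat reactor is a steady channel with uniform flow, transverse diffusion and a fixed catalyst pattern. The slice then consists of its outlet profiles.

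### 4.3 Comparison of the two regimes

Under the hypotheses of Theorem 4, any bound $W_N(D)\le C'N^{-\beta}$ with $\beta>1$ forces

$$C'\ge\exp\big(((\beta-\tfrac12)\Lambda-o(1))D\big).$$

This holds however the adaptive basis is computed. When the overall rate is the only parameter, Theorems 3 and 4 match.

**Corollary 9 (Exact growth rate).** *Let $q=1$ and let Assumption 2 hold. Fix $a>0$ with $a\ge\Lambda/2$, and let $N(D)$ be the least $N\ge1$ with $W_N(D)\le e^{-aD}$. Then*

$$\lim_{D\to\infty}\frac{\log N(D)}D=\max\{\Lambda,0\}.$$

*Proof.* For each $\sigma>\max\{\Lambda,0\}$, Theorem 3 gives $N(D)\le C(1+D)e^{\sigma D}$. If $0<\eta<\Lambda$ and $N=\lfloor e^{(\Lambda-\eta)D}\rfloor$, Theorem 4 gives $W_N(D)\ge ce^{-(\Lambda-\eta)D/2}>e^{-aD}$ for large $D$. ∎

The cases left out of the dichotomy disappear after an arbitrarily weak exchange with a reservoir is added.

**Proposition 10.** *Let Assumption 2(1) hold, and for $\eta>0$ put*

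$$F_j^\eta(z,\nu)=F_j(z,\nu)+\eta e^{\nu_1}(z_*-z).$$

*Each $F^\eta$ satisfies Assumptions 1 and 2. Its mixing exponent vanishes for at most one $\eta>0$.*

*Proof.* Let $\delta=\eta e^{\nu_1}$. For $z\in K$, the point $z+hF_j^\eta$ lies within $O(h^2)$ of $(1-\delta h)K+\delta hz_*$. That set has distance at least $\delta h\operatorname{dist}(z_*,\partial K)$ from $\partial K$. Thus $F^\eta$ is strictly inward, and Remark 1 applies.

Now let $\eta'>\eta$ and redefine $\delta=(\eta'-\eta)e^{\nu_1}$. The field (2.4) for $(F^{\eta'},\sigma-\epsilon)$ equals the field for $(F^\eta,\sigma)$ plus

$$(\delta-\epsilon)\big((g,0)-(z,w)\big),\qquad g=z_*+\frac\epsilon{\delta-\epsilon}(z_*-z).$$

For small $\epsilon>0$, independent of $z$, $\nu$ and $\sigma$, we have $g\in K$. By Lemma 1 with $X$ a single point, every set $\mathcal T_\nu$ for $(F^\eta,\sigma)$ is then invariant for $(F^{\eta'},\sigma-\epsilon)$. Hence $\Lambda(F^{\eta'})\le\Lambda(F^\eta)-\epsilon$. ∎

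## 5 Application to the Catalytic Filter

The benchmark of [1] has one species, inflow values in $[0,1]$, and two catalytic zones with linear kinetics. We allow $q$ zones and a nonlinear rate:

$$K=[0,1],\qquad F_j(z,\nu)=-e^{\nu_j}f(z),\qquad j=1,\dots,q.$$

Here $f$ is analytic near $[0,1]$, $f(0)=0<f'(0)$, and $f>0$ on $(0,1]$. Define

$$\lambda_f=\max_{0\le z<1}\Big(-f'(z)-\frac{f(z)}{1-z}\Big),\qquad H(z)=\log\frac{1-z}{f(z)}\quad(0<z<1).$$

On $(0,1)$ the expression being maximized equals $fH'$. It is negative near both endpoints, and $H(0+)=+\infty$, $H(1-)=-\infty$.

**Theorem 11.** *For this kinetics, $\Lambda=\max_{j,\nu}e^{\nu_j}\lambda_f$. Moreover:*

1. *If $\lambda_f<0$, then $W_N(\infty)\le C\exp(-cN^{1/q})$.*
2. *If $\lambda_f=0$, let $k\ge3$ be the largest order to which $H-H(z_0)$ vanishes at a point $z_0\in(0,1)$. Then $W_N(\infty)\ge cN^{-1/2-1/k}$. For $q=1$ also $W_N(\infty)\le CN^{-1/2-1/(2k)}$.*
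3. *If $\lambda_f>0$ and $q=1$, then $cN^{-1/2}\le W_N(\infty)\le N^{-1/2}$.*
4. *If $\lambda_f>0$ and $q\ge2$, then $W_N(\infty)\ge c>0$ for all $N$.*

*In particular, (1.1) holds uniformly over all reactors if and only if $f(z)/(1-z)$ has positive derivative on $[0,1)$.*

*Proof.* **The exponent and case 1.** Along (2.4), for $\delta>0$,

$$\frac d{dt}\log\frac{|w|}{1+\delta-z}=e^{\nu_j}\Big(-f'(z)-\frac{f(z)}{1+\delta-z}\Big)-\sigma.$$

The maximum of the bracket over $[0,1]$ decreases to $\lambda_f$ as $\delta\downarrow0$. So for $\sigma>\max e^{\nu_j}\lambda_f$ and small $\delta$, the convex set $\{z\in K,\ \delta|w|\le1+\delta-z\}$ is invariant, and $\sigma$ is admissible.

Conversely, let $\sigma$ be admissible and $0\le z_0<1$. By Lemma 1, $\mathcal T_\nu$ stays invariant when $b((1,0)-(z,w))$ is added to (2.4), where $b=e^{\nu_j}f(z_0)/(1-z_0)$. The solution starting at $(z_0,1)$ has constant $z$ and must have bounded $w$. Hence $\sigma\ge-e^{\nu_j}f'(z_0)-b$. This proves the formula for $\Lambda$. Case 1 follows from Theorem 3.

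We record two facts for the other cases. First, for $b,p_j\ge0$ the flow of the stirred tank equation

$$\dot z=b(1-z)-\Big(\sum_jp_je^{\nu_j}\Big)f(z)\tag{5.1}$$

maps $\mathcal A_\infty$ into itself. This follows from the Lie–Trotter formula, because the flow of $b(1-z)$ is a mixing step with the feed $1$.

Second, let $q=1$ and $\nu<\nu'$, with solutions $u$ and $u'$. The set $\{z'\le z\}\cap K^2$ is invariant under

$$\dot z=-e^\nu f(z),\qquad\dot z'=-e^{\nu'}f(z').\tag{5.2}$$

Lemma 1 gives $u'\le u$. At the final time, therefore,

$$\|u-u'\|_{L^2}^2\le\|u-u'\|_{L^\infty}\Big(\int u\,d\pi-\int u'\,d\pi\Big).\tag{5.3}$$

**Case 3.** Divide $[0,1]$ into $N$ equal intervals. For each interval containing the mean of some snapshot, select one such snapshot. By (5.3), $W_N(\infty)\le N^{-1/2}$.

Assumption 2 holds with $\Psi(z)=\min\{\theta+1-z,2\theta\}$ and $K_0=[\theta,1-\theta]$ for small $\theta$. Indeed, near $0$ the function $\Psi$ is constant and $f'>0$. Near $1$ we have $\dot\Psi/\Psi\ge e^\nu f/(2\theta)\ge e^\nu\max|f'|$. Theorem 4 gives the lower bound.

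**Case 2.** For the lower bound we use only the first zone, so assume $q=1$. The function $H$ is strictly decreasing, and $H'$ has finitely many zeros, at least one. Hence $k$ is odd and at least $3$. Let $z_0$ attain this order.

Write $s=\nu-\nu^*$ for some $\nu^*\in\Theta'$. With $b=e^{-H(z_0)}$ and $p_1=e^{-\nu^*}$, equation (5.1) reads

$$\dot z=f(z)\big(e^{H(z)-H(z_0)}-e^s\big).$$

Its solution starting at $1$ decreases to $U(s)=H^{-1}(H(z_0)+s)$, locally uniformly in $s$ by Dini's theorem. Thus $U\in\mathcal A_\infty$. Near $s=0$ we have $|U(s)-z_0|\asymp|s|^{1/k}$ and $|U'(s)|\le C|s|^{1/k-1}$.

Put $\varphi(s)=U(s+h)-U(s)$. Treating $|s|\le2h$ and $|s|>2h$ separately, and using $1-1/k\ge2/3$, we find for small $h$ and $s$ that

$$|\varphi(0)|\ge ch^{1/k},\qquad|\varphi(s)|\le Ch^{1/k}(h/|s|)^{2/3}.$$

Lemma 8 with $h=c_0/N$ gives the lower bound for large $N$, and hence for all $N$.

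For the upper bound, regard $H$ as a function of $y=\log(1-z)$. Its derivative $1+(1-z)f'/f$ is nonnegative, stays away from zero near both ends, and has zeros of order at most $k-1$. So $H$ increases by at least $c\rho^k$ on every $y$-interval of length $\rho\le1$.

Suppose $0<\nu'-\nu<c\rho^k$. Along (5.2), the quantity $\log\frac{1-z'}{1-z}$ has derivative $e^{\nu'-H(z')}-e^{\nu-H(z)}$, which is negative whenever the quantity equals $\rho$. Hence the convex set $\{1-z'\le e^\rho(1-z)\}\cap K^2$ is invariant, the corner $(1,1)$ being covered by continuity. Lemma 1 gives

$$\|u-u'\|_{L^\infty}\le C|\nu-\nu'|^{1/k}.$$

Since the mean is monotone in $\nu$, we can divide $\Theta'$ into at most $2N$ intervals of length $O(1/N)$ on which the mean varies by at most $1/N$. Taking one snapshot from each interval and using (5.3) proves the upper bound.

**Case 4.** Now $H'>0$ on an interval. Choose $z_0$ in it such that $H(z_0)$ is a regular value of $H$. Let $z_-<z_0<z_+$ be the adjacent points with the same value, and put $\Delta=z_+-z_-$. Call a state *low* if it is within $\Delta/8$ of $z_-$, and *high* if it is within $\Delta/8$ of $z_+$. Consider

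$$\dot z=f(z)\big(e^{H(z)-H(z_0)}-r\big).\tag{5.4}$$

For $r=1$, the equilibria $z_\pm$ are attracting, $z_0$ is repelling, and all three are hyperbolic. For $r$ close to $1$, the solution starting at $z_0$ eventually stays low if $r>1$ and high if $r<1$.

Let $\nu^*$ be the centre of $\Theta'$ and $\varrho(\nu)=(e^{\nu_1-\nu_1^*},e^{\nu_2-\nu_2^*})$. By (5.1), the flow of (5.4) with $r=p\cdot\varrho(\nu)$ preserves $\mathcal A_\infty$ for each $p\in[0,\infty)^2$.

We first build a logical gate. For $v,v'\in\mathcal A_\infty$ and a small fixed $\theta>0$, rule (A1) gives

$$y=z_0+\theta\Big(\frac{v+v'}2-z_++\frac\Delta4\Big)\in\mathcal A_\infty.$$

If both inputs are high, $y$ lies in a fixed compact subset of $(z_0,z_+)$. If one is low and the other is low or high, $y$ lies in a fixed compact subset of $(z_-,z_0)$. Apply (5.4) with $r=\varrho_1(\nu)$ for a fixed long time. For all $\nu$ in a fixed neighbourhood of $\nu^*$, the result is high in the first situation and low in the second.

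Next, choose $\nu^1,\dots,\nu^n$ in this neighbourhood, close to $\nu^*$, so that the points $\varrho^i=\varrho(\nu^i)$ are distinct and satisfy $|\varrho^i|^2=2$. For small $\epsilon>0$, the vector $p=\varrho^i/(2-\epsilon)$ satisfies $p\cdot\varrho^i>1>p\cdot\varrho^l$ for $l\ne i$, and all these numbers are close to $1$. Running (5.4) from $z_0$ gives an element of $\mathcal A_\infty$ that is low at $\nu^i$ and high at the other points. From these elements and the constant $z_+$, the gate produces every pattern of low and high values on $\nu^1,\dots,\nu^n$.

Let $n\ge2(N+1)$ be a power of two, and realize the rows of an $n\times n$ Hadamard matrix as such patterns. The matrix of values is the sum of a constant matrix, $\Delta/2$ times the Hadamard matrix, and a matrix with entries bounded by $\Delta/8$. Its Frobenius distance from the matrices of rank at most $N$ is therefore at least

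$$\frac\Delta2\sqrt{n(n-N-1)}-\frac{\Delta n}8\ge\frac{\Delta n}5.$$

Lemma 2 gives $W_N(\infty)\ge\Delta/5$.

Finally, $\lambda_f<0$ is equivalent to the stated derivative condition, and cases 2–4 exclude every rate $\beta>5/6$. ∎

**Linear kinetics.** For $f(z)=z$, as in [1], we have $\lambda_f=-1$. The slices decay like $\exp(-cN^{1/q})$ in every reactor and at all times.

The power $1/q$ cannot be improved. The functions $\prod_jb_j/(b_j+e^{\nu_j})$ lie in $\mathcal A_\infty$, being averages of the outputs $\exp(-\sum_j\tau_je^{\nu_j})$. Take $n$ equally spaced values of each $b_j\in[1,2]$ and of each $e^{\nu_j}$. This gives a Kronecker product of row-scaled Cauchy matrices. By the explicit formula for the inverse of a Cauchy matrix, its smallest singular value is at least $e^{-Cn}$. Lemma 2 yields $W_{n^q-1}(\infty)\ge n^{-q}e^{-Cn}$.

**Langmuir–Hinshelwood kinetics.** For $f(z)=z/(1+\vartheta z)^2$ with $\vartheta\ge0$, the derivative $H'$ has the sign of $-(2\vartheta z^2-\vartheta z+1)$. Hence $\lambda_f$ is negative, zero or positive according as $\vartheta<8$, $\vartheta=8$ or $\vartheta>8$.

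**Exothermic kinetics.** For $f(z)=ze^{\vartheta(1-z)}$ we have $H'=\vartheta-1/(z(1-z))$, so the threshold is $\vartheta=4$.

Both thresholds are the classical values beyond which a single stirred tank can have several steady states.

## 6 Conclusion

For reactive transport with analytic kinetics and a common transport operator, the mixing exponent governs whether the hybrid-type hypothesis holds uniformly. A negative exponent gives small adaptive bases for all flows and times. Under Assumption 2, a positive exponent brings the Kolmogorov barrier back inside the slices, so that freezing time and geometry is not enough in the worst case. For one consumed species, the distinction reduces to an inequality that can be checked before any snapshot is computed.

We have not treated species with different transport operators. The widths at $\Lambda=0$ remain undetermined for systems, and for one species the two exponents in Theorem 11(2) do not match. The exact growth rate in Corollary 9 is also open for $q\ge2$.

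## References

[1] D. Kotowski, M. Ohlberger. A new adaptive deep learning based reduced order model for hybrid-type parabolic PDEs: rigorous error analysis and applications. arXiv:2604.22512 (2026).

[2] N. R. Franco, A. Manzoni, P. Zunino, J. S. Hesthaven. Deep orthogonal decomposition: a continuously adaptive neural network approach to model order reduction of parametrized partial differential equations. Adv. Comput. Math. 52, 31 (2026).

[3] M. Ohlberger, S. Rave. Reduced basis methods: success, limitations and future challenges. Proceedings of the Conference Algoritmy, 1–12 (2016).

[4] J. S. Hesthaven, B. Peherstorfer, B. Unger. Nonlinear model reduction for transport-dominated problems. arXiv:2602.01397 (2026).

[5] C. Engwer, M. Ohlberger, L. Renelt. Model order reduction of an ultraweak and optimally stable variational formulation for parametrized reactive transport problems. arXiv:2310.19674 (2023).

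[6] A. Cohen, R. DeVore. Kolmogorov widths under holomorphic mappings. IMA J. Numer. Anal. 36 (2016).

[7] Y. Li, G. Zhang. Nearly optimal Kolmogorov widths under holomorphic mappings. arXiv:2608.05581 (2026).

[8] A. Chernov, T. Lê. Analytic and Gevrey class regularity for parametric semilinear reaction-diffusion problems and applications in uncertainty quantification. arXiv:2309.17397 (2023).

[9] H. F. Weinberger. Invariant sets for weakly coupled parabolic and elliptic systems. Rend. Mat. 8 (1975).

[10] K. N. Chueh, C. C. Conley, J. A. Smoller. Positively invariant regions for systems of nonlinear diffusion equations. Indiana Univ. Math. J. 26 (1977).

[11] G.-C. Rota, G. Strang. A note on the joint spectral radius. Indag. Math. 22 (1960).

[12] F. Forni, R. Sepulchre. A differential Lyapunov framework for contraction analysis. IEEE Trans. Automat. Control 59 (2014).

[13] D. Glasser, D. Hildebrandt, C. Crowe. A geometric approach to steady flow reactors: the attainable region and optimization in concentration space. Ind. Eng. Chem. Res. 26 (1987).

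[14] D. Luss. Sufficient conditions for uniqueness of the steady state solutions in distributed parameter systems. Chem. Eng. Sci. 23 (1968).

[15] R. Aris. The Mathematical Theory of Diffusion and Reaction in Permeable Catalysts. Clarendon Press, Oxford (1975).

## Appendix A Proofs of the Auxiliary Lemmas

*Proof of Lemma 1.* Let $L>0$ bound both the Lipschitz constant of $V$ and the constant in the $O(h^2)$ condition. Comparing $y$ with its nearest point in $\mathcal C$ gives, for small $h$,

$$\operatorname{dist}(y+hV,\mathcal C)\le(1+Lh)\operatorname{dist}(y,\mathcal C)+Lh^2.$$

Formula (2.2) with $a(t)=e^{t/h}$ gives

$$y(t)=e^{-t/h}P_{t,0}y(0)+\int_0^th^{-1}e^{-(t-s)/h}P_{t,s}\big[y(s)+hV(s,\cdot,y(s))\big]\,ds.$$

The right side is an average with respect to a probability measure. Put $S=\sup_{t,x}e^{-2Lt}\operatorname{dist}(y(t,x),\mathcal C)<\infty$. The distance to $\mathcal C$ is convex, so Jensen's inequality yields

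$$S\le\frac{1+Lh}{1+2Lh}\,S+Lh^2.$$

Thus $S\le h(1+2Lh)$. Letting $h\downarrow0$ gives $S=0$. ∎

*Proof of Lemma 2.* All estimates are uniform in $\nu\in\Theta'$. Write $P_t=e^{t\partial_x^2}$.

*Step 1: patching.* Take finitely many heat reactors with solutions $u^i$, a common final time $T$, and a common envelope of integral at most $D<\infty$. Suppose $\|u^i(T)-z_i(\nu)\|_{L^1}\le\epsilon_i$, where $z_i(\nu)$ is constant in space. Let arcs $\Omega_i$ partition the circle.

For $k\in\mathbb N$, the function $u^{i,k}(t,x)=u^i(k^2t,kx)$ solves the heat reactor on $[0,T/k^2]$ with catalysts $k^2\chi_j^i(k^2t,kx)$. The rescaled envelope has the same integral. Let $u$ solve the reactor whose initial value and catalysts agree with these rescaled data on $\Omega_i$, and put $\tilde u=\sum_i1_{\Omega_i}u^{i,k}$.

For an arc $\Omega$, the heat kernel $p_t$ satisfies

$$\|1_\Omega P_tv-P_t(1_\Omega v)\|_{L^1}\le\|v\|_\infty\iint p_t(x-y)\,|1_\Omega(x)-1_\Omega(y)|\,dx\,dy\le C\sqrt t\,\|v\|_\infty.$$

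The supremum norm of the source term of $u^{i,k}$ has time integral at most $CD$. So $\tilde u$ satisfies the integral equation for $u$ up to a residual of size $O(1/k)$ in $L^1$. Gronwall's lemma, whose constant depends only on the integral of the envelope and on the kinetics, gives $\|u(t)-\tilde u(t)\|_{L^1}=O(1/k)$. Since $x\mapsto kx$ preserves Lebesgue measure,

$$\Big\|u(T/k^2)-\sum_i1_{\Omega_i}z_i(\nu)\Big\|_{L^1}\le\sum_i\epsilon_i+O(1/k).$$

*Step 2: cascades.* We claim that the final contents of the tanks of a cascade of duration $D$ can be approximated arbitrarily well in $L^1$ by the final states of heat reactors, one for each tank. These reactors have a common final time and a common envelope of integral at most $D$.

We use induction on the number of steps. Feeds are given by constant initial data without catalyst. For a reaction step of length $\tau$, append a time interval of length $\tau$ with envelope $1$. On it, set the appropriate $\chi_j$ equal to $1$ and the others equal to $0$, or all equal to $0$ for a resting tank. The error grows by a bounded factor.

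For a mixing step $Q$ and each row $i$, apply Step 1 with arcs of lengths $Q_{i1},\dots,Q_{iM}$, using the same $k$ for all rows. Then append a long common interval without catalyst, on which each solution approaches its mean. This proves the claim.

*Step 3: conclusion.* By continuity, we may assume that the $v_i$ are final contents of one cascade of finite duration at most $D$. Apply Step 2, and then Step 1 with $n_1$ equal arcs. This gives heat reactors whose final averages over these arcs are arbitrarily close to $v_i(\nu)$.

The map sending $u\in L^2$ to the $n_1$ arc averages of $\omega\cdot u$ has norm at most $\sqrt{n_1}$. It maps an $N$-dimensional approximation space for the slice to a subspace of $\mathbb R^{n_1}$ of dimension at most $N$. Up to an arbitrarily small error, each of the $n_2$ columns is therefore within $\sqrt{n_1}\,W_N(D)$ of one such subspace. Summing the squares over the columns proves the lemma. ∎
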